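# Fundamental Limits of Parsimonious Watermarking Against Spoofers That Observe the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical watermark exposes forged sensor data at the price of control performance. Parsimonious policies lower this price by watermarking only on suspicion, but their analysis assumes a known attack law. This paper determines how far the price can be lowered for a known linear Gaussian plant whose LQG controller is stable. The attacker knows the policy but not its random key, watches the plant through a noisy linear sensor with a known model, and forges data by an arbitrary causal rule. We show that the finite-horizon Kullback-Leibler game between all watermarking policies and all such attacks has a linear Gaussian saddle point. Its limiting value per step at excess control cost $\Delta$ is denoted by $\mathcal C(\Delta)$. Two laws follow. First, as $\Delta$ and the false alarm rate tend to zero, the minimax average detection delay is asymptotic to $2/(\mu^2\Delta)$, where $\mu$ is an $H_\infty$ model-matching distance. This requires $\mu>0$, an attack rate $o(\Delta)$, and a false alarm rate and attack rate that are not exponentially small in $1/\Delta$. A two-threshold policy attains the law, and no data-independent watermark does. Second, consider a plant of spectral radius $\lambda>1$ and defences that, with positive probability, never raise a false alarm. The expected $\eta$-th power of the state, summed until detection, can be kept finite under all attacks if $\mathcal C(\Delta)>\eta\log\lambda$, and cannot if $\mathcal C(\Delta)<\eta\log\lambda$.

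## I. Introduction

A networked controller that trusts forged measurements can drive its plant out of the safe region. Physical watermarking counters this threat by adding a secret signal to the control input and checking for its response in the received data. The signal is paid for during normal operation, while attacks are rare. A designer therefore wants to know the least control cost that buys a given protection.

Naha, Teixeira, Ahlén and Dey [1] proposed to switch the watermark on only when the posterior probability of an attack is high. They reported a reduction of about 99% in the excess cost, with a moderate increase in delay. Their attacker emits a known autoregressive process that can be detected without any watermark. An attacker who knows the policy can instead imitate the unwatermarked loop, and then no suspicion arises. An attacker who watches the plant can also estimate the watermark and forge its response. We ask how much parsimony is possible against such attackers, and whether it is safe when the plant is unstable.

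### A. Related Work

Watermarking against replay was introduced in [2], and Gaussian watermarks were optimized in [3]. Sequential detection with a persistent watermark is studied in [4]. The results of [5], [6] show, under structural conditions on the plant or the attack, that attacks passing certain limiting tests have zero average power. An attacker who reads some of the inputs is treated in [7]. These works do not give lower bounds that cover all watermarking policies.

For a change between two specified laws, Assaf [8] and Assaf and Ritov [9] showed that concentrating a sampling budget in repeated short sequential tests greatly reduces the delay. Banerjee and Veeravalli [10], [11] developed two-threshold rules for on-off sampling. We borrow the idea of repeated short tests from [8], [9], and the statistic that climbs deterministically while idle from [11].

Divergence bounds for authentication appear in [12]. For one-shot authentication with side information, Ferrante et al. [13] proved that the attack minimizing $D(\mathrm P_1\|\mathrm P_0)$ is Gaussian, where $\mathrm P_0$ and $\mathrm P_1$ are the laws without and with an attack. Crosara et al. [14] studied a related Gaussian game for satellite navigation. These are the closest precedents for Theorem 1. Our game has feedback and causal players, and it uses the opposite divergence $D(\mathrm P_0\|\mathrm P_1)$. A likelihood ratio against the projection on a convex class has mean at most one on that class [15]. Covariance conditions under which the projection stays in an exponential family are given in [16]. Theorem 1 proves a causal result of this kind.

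For an attacker without a sensor, our game reduces to the feedback capacity expression of Cover and Pombra [17]. Capacities of LQG loops are studied in [18], [19]. The threshold in Theorem 4 is analogous to the moment condition for stabilization over a noisy channel [20].

### B. Contributions

Under the model of Section II, we prove the following.

1. The finite-horizon divergence game has a linear Gaussian saddle point. One quadratic score is valid against every nonlinear causal attack (Theorem 1).
2. For small budgets and rare attacks, in the regime (13) and with $\mu>0$, the minimax average detection delay (ADD) is asymptotic to $2/(\mu^2\Delta)$. The false alarm rate (FAR) does not enter the leading term (Theorem 2).
3. For every budget, $\mathcal C(\Delta)$ is the best exponent of the probability that an attack remains undetected (Theorem 3).
4. Comparing $\mathcal C(\Delta)$ with $\eta\log\lambda$ decides whether an unstable plant can be protected, except in the case of equality (Theorem 4).

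Items 3 and 4 concern defences that avoid all false alarms with positive probability.

Section II gives the model. Section III solves the game and constructs the policy. Section IV states the performance limits, Section V gives an example, and Section VI concludes. The proofs are in the appendices.

### C. Notations

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the Euclidean, spectral, Frobenius and $H_\infty$ norms. The unit delay is $\zeta$. For a stable causal filter $G$, the matrix $G_N$ is its block lower triangular Toeplitz matrix over $N$ steps. *White* means iid standard normal. Logarithms are natural.

## II. System Model

### A. System model during normal operation

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k\in\mathbb R^m .$$
The noises are independent iid centred Gaussian sequences with covariances $Q>0$ and $R\ge0$. We assume that the filtering and control Riccati equations have stabilizing solutions $P$ and $S$. We also assume $\Sigma_0=CPC^T+R>0$ and $H=B^TSB+U>0$, where $U$ is the input weight of the LQG cost.

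Let $K$ and $L$ be the Kalman and LQG gains. As in [1], the controller is stable, that is, $\Phi=(A+BL)(I-KC)$ has spectral radius below one. The loop is unwatermarked and in steady state up to time 0.

The controller receives $z_k$, which equals $y_k$ in the absence of an attack. It computes
$$\hat x_{k|k-1}=A\hat x_{k-1|k-1}+Bu_{k-1},\qquad \hat x_{k|k}=\hat x_{k|k-1}+K\Sigma_0^{1/2}\nu_k,$$
where $\nu_k=\Sigma_0^{-1/2}(z_k-C\hat x_{k|k-1})$. It applies
$$u_{k-1}=L\hat x_{k-1|k-1}+H^{-1/2}e_k ,\qquad k\geq 1. \tag{1}$$
The watermark $e_k$ is any measurable function of $(z_j)_{j<k}$ and of a secret key, which is independent of the noises. Every randomized causal controller has the form (1). By completion of squares, $e_k$ adds $\mathrm E|e_k|^2$ to the LQG cost.

Under the no-attack law $\mathrm P_0$, each $\nu_k$ is standard normal and independent of the key and the past data. Define
$$G(\zeta)=\Sigma_0^{-1/2}C(I-\zeta\Phi)^{-1}BH^{-1/2},\qquad r_k=\nu_k+(Ge)_k. \tag{2}$$
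The term $Ge$ cancels the direct contribution of $e$ to $\nu$. Thus $r$ is a causal and causally invertible function of $z$ alone, and forging $z$ is equivalent to forging $r$.

### B. Attack Model

The attack starts at a time $\Gamma\ge1$ that is independent of the noises and the key. We assume the following.

1. The attacker knows the system and the policy, but not the key, and cannot alter the input.
2. It reads $y_j$ for $j<\Gamma$.
3. It has a sensor $y^a_k=C_ax_k+D_au_{k-1}+v^a_k$ with latency $d\ge0$. The noise $v^a$ is iid centred Gaussian with covariance $R_a>0$ and is independent of $w$. It may be jointly Gaussian with $v$ at equal times. The defender knows this sensor model.
4. For $k\ge\Gamma$, $z_k$ is any measurable function of $(y_j)_{j<\Gamma}$, $(y^a_j)_{j\le k-d}$ and private randomness.

The class contains the attack of [1] and replay of recorded data. It also contains spoofers that track the plant, tap the actuator, or relay the true measurements with a delay. We write $\mathrm P_1$ for the law under an attack.

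Let $\Pi$ be the quotient map by the unobservable subspace of $(A,C_a)$, and let $\bar A,\bar B,\bar C$ be the induced matrices. Consider the steady-state Kalman predictor of $\Pi x_k$ from $y^a$ and the true inputs. Denote its gain by $K_a$, its error covariance by $P_a$ and its innovation covariance by $\Sigma_a$. Its error and innovation satisfy
$$\tilde x_{k+1}=\Phi_a\tilde x_k+\Pi w_k-K_av^a_k,\qquad \gamma^a_k=\bar C\tilde x_k+v^a_k, \tag{3}$$
where $\Phi_a=\bar A-K_a\bar C$ is stable. Hence $\xi_k=\Sigma_a^{-1/2}\gamma^a_{k-d}$ is white and depends only on the noises. Define
$$F(\zeta)=\zeta^d\Sigma_a^{-1/2}\big[D_a+\bar C(I-\zeta\Phi_a)^{-1}(\bar B-\zeta K_aD_a)\big]\big[I+\zeta L(I-KC)(I-\zeta\Phi)^{-1}B\big]H^{-1/2},$$
$$o_k=\xi_k+(Fe)_k . \tag{4}$$
As in (2), the direct contribution of $e$ cancels. The attacker can therefore compute $o_k$. Given its earlier information, observing $o_k$ is equivalent to observing $y^a_{k-d}$.

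The controller thus expects the watermark through $G$, while the attacker sees it through $F$. We measure the mismatch by
$$\mu=\inf\big\{\|G-MF\|_\infty:\ M\text{ a real matrix polynomial in }\zeta,\ \|M\|_\infty\le1\big\}. \tag{5}$$
An attacker without a sensor has $F=0$ and $\mu=\|G\|_\infty$. One who keeps reading the true sensors without latency has $F=G$ and $\mu=0$.

The noise $\xi$ is correlated with the past of the plant. A short guard interval removes almost all of this correlation. Let $\mathcal N_t$ be generated by $(w_j,v_j,v^a_j)_{j\le t}$.

**Lemma 1.** *For each $\delta\in(0,1)$, the following hold for all sufficiently large $g>d$ and all $t$. Put $\mathcal M_t=\mathcal N_t\vee\sigma(\xi_k:k\le t+g)$ and $\xi^+=(\xi_k)_{k>t+g}$.*

*(a) Given $\mathcal M_t$, the sequence $\xi^+$ is Gaussian with covariance at least $(1-\delta)^2I$.*

*(b) Let $\mathrm P^\circ$ be the law that makes $\xi^+$ independent of $\mathcal M_t$ and preserves both marginals. Every event $E$ determined by $\mathcal M_t$, $\xi^+$ and independent randomness satisfies*
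$$\mathrm P(E)\ge\big(\mathrm P^\circ(E)/(1+\delta)\big)^{1+\delta}.$$

*Proof.* See Appendix A.

## III. Proposed Detection Strategy

### A. Problem formulation

A *defence* consists of a watermarking policy and an alarm time $\tau$. The alarm time is a stopping time for the key and the received data, and $e_k=0$ for $k>\tau$. As in [1], $\Gamma$ is geometric with parameter $\rho$, and
$$FAR=\mathrm P(\tau<\Gamma),\qquad ADD=\mathrm E_1[\tau-\Gamma\mid\tau\ge\Gamma],\qquad \Delta LQG=\rho\,\mathrm E\sum_{k\le\Gamma\wedge\tau}|e_k|^2 .$$
For an on-off Gaussian watermark, the last quantity corresponds to the cost in [1, Theorem 2]. The minimax delay is
$$ADD^*=\inf_{FAR\le\alpha,\ \Delta LQG\le\Delta}\ \ \sup_{\text{attacks}}\ ADD .$$

For long-run questions, we call a defence *$\Delta$-admissible* if
$$\mathrm P_0(\tau=\infty)>0,\qquad \limsup_{n\to\infty}\frac{\mathrm E_0\sum_{k\le n\wedge\tau}|e_k|^2}{\mathrm E_0[n\wedge\tau]}\le\Delta .$$
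The first condition excludes defences that are certain to stop a healthy plant.

### B. Finding the optimal watermark and test

Consider $N$ steps with zero initial conditions, and stack the signals into vectors. Under $\mathrm P_0$, $r=G_Ne+\nu$ with white $\nu$. Under an attack, $r_k$ is a function of $o_1,\dots,o_k$ and private randomness. Here $o=F_Ne+\xi$, and $\xi$ is white and independent of the key. All divergences refer to the joint law of the key and $r$.

Let $\mathcal S(\mathcal E)$ be the set of pairs $(\Sigma_e,\Lambda)$ such that $\Lambda$ is strictly block lower triangular, $\Sigma_e\ge\Lambda\Lambda^T$, and $\operatorname{tr}\Sigma_e\le\mathcal E$. Each pair defines the policy
$$e=\Lambda\nu+(\Sigma_e-\Lambda\Lambda^T)^{1/2}\varepsilon, \tag{6}$$
where $\nu=r-G_Ne$ and $\varepsilon$ is a white key.

Let $T$ range over lower triangular matrices with positive diagonal. Let $M$ range over block lower triangular matrices with $\|M\|\le1$. Each pair $(T,M)$ defines the attack
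$$r=T^{-1}\big(Mo+(I-MM^T)^{1/2}\xi'\big), \tag{7}$$
where $\xi'$ is private white noise. Put $X=TG_N-MF_N$ and
$$\Psi=\tfrac12\|T\|_F^2+\operatorname{tr}(X\Lambda T^T)+\tfrac12\operatorname{tr}(X\Sigma_eX^T)-\log\det T-\tfrac{Nm}2,$$
$$V_N(\mathcal E)=\max_{\mathcal S(\mathcal E)}\ \inf_{T,M}\ \Psi . \tag{8}$$

**Theorem 1.** *The problem (8) has a saddle point $(\Sigma_e^*,\Lambda^*;T^*,M^*)$ with the following properties.*

*(a) The attack (7) with $(T^*,M^*)$ gives $D(\mathrm P_0\|\mathrm P_1)\le V_N(\mathcal E)$ against every policy with $\mathrm E_0|e|^2\le\mathcal E$.*

*(b) Under the policy (6) with $(\Sigma_e^*,\Lambda^*)$, the score*
$$\ell=\tfrac12|T^*\nu+X^*e|^2-\tfrac12|\nu|^2-\log\det T^* \tag{9}$$
*satisfies $\mathrm E_0\ell=V_N(\mathcal E)$, and $\mathrm E_1e^{\ell}\le1$ for every causal attack. Hence $D(\mathrm P_0\|\mathrm P_1)\ge V_N(\mathcal E)$ for every causal attack.*

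*Proof.* See Appendix B.

**Lemma 2.** *Let $\mu_N=\min_M\|G_N-MF_N\|$. Then $\mu_N\le\mu$, $\mu_N\to\mu$, and*
$$\frac{\mu_N^2\,\mathcal E}{2(1+\mathcal E\|G\|_\infty^2)}\le V_N(\mathcal E)\le\frac{\mu_N^2\,\mathcal E}2 . \tag{10}$$
*The limit*
$$\mathcal C(\Delta)=\lim_{N\to\infty}\frac{V_N(N\Delta)}N=\sup_N\frac{V_N(N\Delta)}N$$
*exists and is concave and nondecreasing in $\Delta$. It satisfies $\mathcal C(\Delta)\le\mu^2\Delta/2$, and $\mathcal C(\Delta)/\Delta\to\mu^2/2$ as $\Delta\to0$.*

*Proof.* See Appendix C.

We call $\mathcal C$ the *authentication capacity*. When $F=0$, the infimum in (8) is $\frac12\log\det\operatorname{cov}_0(r)$, which is the expression of [17].

### C. The two-threshold policy

Fix $\delta\in(0,1)$ and a guard length $g$ from Lemma 1. Fix $N$ and $\mathcal E$, and solve (8) with $F$ replaced by $F/(1-\delta)$.

A *round* lasts $N_g=N+g$ steps. It consists of $g$ steps with $e=0$, followed by $N$ steps of the optimal policy (6) with a fresh key. Its score is $Y=\min(\ell,b)$, where $b>0$ and $\ell$ is computed by (9) from those $N$ watermarks and innovations.

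Suppose that $\bar Y=\mathrm E_0Y>0$. Choose $\kappa\in(0,\bar Y)$ and $c>0$. Since $\ell$ is quadratic in Gaussian variables, there is $s>0$ with $\theta=\mathrm E_0e^{s(\kappa-Y)}<1$. Set
$$h_j=c+\frac1s\log\frac{4j^2}{\alpha(1-\theta)},\qquad \chi_k=4\log\frac{2^{m/2}\,4k^2}{\alpha}.$$

The policy keeps a statistic $Z$, initially equal to $-b$, and repeats the following steps.

- If $Z\le0$, take one *idle* step with $e=0$, and add $c$ to $Z$.
- If $Z>0$, perform a round, and add $\kappa-Y$ to $Z$. If this was the $j$-th round and now $Z\ge h_j$, raise the alarm.

In addition, the alarm is raised at any time $k$ with $|\nu_k|^2\ge\chi_k$. The policy does not use $\rho$.

**Lemma 3.** *The policy satisfies $\mathrm P_0(\tau<\infty)\le\alpha$ and*
$$\mathrm E_0\sum_{k\le n\wedge\tau}|e_k|^2\le\min\Big\{\frac{c\,\mathcal E\,n}{\bar Y-\kappa},\ \mathcal E\Big(1+\frac{\mathrm E_0[n\wedge\tau]}{N_g}\Big)\Big\}. \tag{11}$$
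*Let $a=\min(c,\kappa/N_g)$. Every attack starting at $\Gamma=t+1$ satisfies*
$$\mathrm P_1(\tau>t+n)\le e^{\,b+h_{t+n}-a(n-2N_g)},\qquad \mathrm E_1(\tau-\Gamma)^+\le\frac{e^b}c+c_1\Big(1+\log\frac\Gamma\alpha\Big). \tag{12}$$
*The second bound is for $c\le1$, and $c_1$ does not depend on $c$, $\alpha$, $\Gamma$ or the attack.*

*Proof.* See Appendix D.

### D. Computational complexity

The finite-dimensional convex-concave problem (8) is solved offline. Online, a round needs a few matrix-vector products, with $O(N^2)$ operations for a fixed plant. An idle step needs one addition and the check on $|\nu_k|$.

## IV. Limits on ADD, Survival and Damage

### A. The minimax ADD

**Theorem 2.** *Assume $\mu>0$, and let the parameters vary so that*
$$\Delta\to0,\qquad\alpha\to0,\qquad\rho/\Delta\to0,\qquad\Delta\log\frac1{\alpha\rho}\to0 . \tag{13}$$
*Then*
$$ADD^*=(1+o(1))\,\frac{2}{\mu^2\Delta}.$$
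*Policies of Section III-C approach this value. In contrast, suppose that $e$ is drawn independently of the data, with $\rho\,\mathrm E\sum_{k\le\Gamma}|e_k|^2\le\Delta$. Then every detector with $FAR\le\alpha$ has $\Delta\cdot\sup_{\text{attacks}}ADD\to\infty$.*

*Proof.* See Appendix E.

**Remark 1.** The second statement covers persistent, periodic and randomly scheduled watermarks. Reacting to evidence therefore improves the delay by an unbounded factor, even against an attacker who knows the rule.

### B. The survival exponent

**Theorem 3.** *Let $\Delta>0$.*

*(a) For $0<a<\mathcal C(\Delta)$ and $\alpha\in(0,1)$, there is a $\Delta$-admissible defence with $\mathrm P_0(\tau<\infty)\le\alpha$ such that every attack starting at any time $t+1$ satisfies*
$$\mathrm P_1(\tau>t+n)\le c_2\big((t+n)/\alpha\big)^{c_3}e^{-an},\qquad n\ge1.$$
*The constants do not depend on $t$, $n$, $\alpha$ or the attack.*

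*(b) Let $a>\mathcal C(\Delta)$, and fix any $\Delta$-admissible defence. For every sufficiently large $t$, there is an attack starting at $t+1$ with $\mathrm P_1(\tau>t+n)\ge e^{-an}$ for all large $n$.*

*Proof.* See Appendix F.

### C. The cost of protecting an unstable plant

For $\eta>0$, define the *damage* as $\sum_{k=\Gamma}^{\tau}|x_k|^\eta$. The case $\eta=2$ is the quadratic state cost incurred before detection.

**Theorem 4.** *Let $A$ have spectral radius $\lambda>1$, and fix $\Delta>0$ and $\rho,\alpha\in(0,1)$.*

*(a) If $\mathcal C(\Delta)>\eta\log\lambda$, some $\Delta$-admissible defence with $\mathrm P_0(\tau<\infty)\le\alpha$ has expected damage bounded uniformly over all attacks.*

*(b) If $\mathcal C(\Delta)<\eta\log\lambda$, every $\Delta$-admissible defence suffers infinite expected damage under some attack.*

*Proof.* See Appendix G.

**Remark 2.** By Lemma 2, finite expected damage requires $\mu^2\Delta\ge2\eta\log\lambda$. An unstable plant thus imposes a floor on the watermarking cost that no triggering rule can remove.

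## V. Numerical Example

Take a scalar plant with $B>0$, $C=1$ and $R=0$. Let the attacker tap the actuator, with $C_a=0$, $D_a=1$ and $d=0$. Then $G=B/\sqrt{QH}$ is constant, and $F=fG$ with $f=\sqrt{Q/(B^2R_a)}$. For $f<1$ we have $\mu=(1-f)G$ and
$$\mathcal C(\Delta)=\min_{T>0}\ \tfrac12\big[T^2-1-2\log T+G^2\Delta\,(T-f)^2\big]. \tag{14}$$
Indeed, the minimizer lies in $(f,1)$, so the right side equals $V_1(\Delta)\le\mathcal C(\Delta)$. Choosing $T$ times the identity and $M=I$ in (8) gives the reverse inequality.

Without a tap, $f=0$ and $\mathcal C(\Delta)=\frac12\log(1+G^2\Delta)$. The threshold for quadratic damage is then $G^2\Delta=A^4-1$.

With a tap, (14) stays below $\frac12(f^2-1)-\log f$ for every budget. For $f=1/2$, the small-budget delay is four times its value without a tap, and the capacity stays below $0.319$. If $|A|\ge1.18$, no admissible defence at any finite budget then has finite expected quadratic damage under all attacks.

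## VI. Conclusion

For the model of Section II, the authentication capacity determines both the small-budget detection delay and the cost of protecting an unstable plant. The lower bounds cover all randomized causal controllers and detectors. The matching policy works against all causal attacks in the model. We have not settled the equality case of Theorem 4, the delay outside the regime (13), or a general finite-dimensional formula for $\mathcal C$.

## Appendix A: Proof of Lemma 1

Put $t_1=t+g-d+1$. Given $\mathcal N_t$, the error $\tilde x_{t+1}$ is known. Hence the covariance of $\tilde x_{t_1}$ given $\mathcal M_t$ is the $(g-d)$-th iterate of the attacker's Riccati recursion, started at zero.

For an observable pair with positive definite noise covariances, this recursion converges to its stabilizing solution $P_a$ [21]. The unconditional covariance of $\tilde x_{t_1}$ is $P_a$. So the covariance of $\mathrm E[\tilde x_{t_1}\mid\mathcal M_t]$ tends to zero as $g\to\infty$, uniformly in $t$. By (3),
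$$\mathrm E[\gamma^a_{t_1+j}\mid\mathcal M_t]=\bar C\Phi_a^j\,\mathrm E[\tilde x_{t_1}\mid\mathcal M_t],\qquad j\ge0 .$$
Thus $\mathrm E[\xi^+\mid\mathcal M_t]$ has a covariance of rank at most $\dim x$, whose norm tends to zero. Since $\xi^+$ is white, (a) follows.

For (b), there are at most $\dim x$ nonzero canonical correlations between $\mathcal M_t$ and $\xi^+$, and they all tend to zero. The density $d\mathrm P^\circ/d\mathrm P$ is the product of the corresponding bivariate Gaussian density ratios. Its $L^p(\mathrm P)$ norm therefore tends to one for each fixed $p$. Hölder's inequality with $p=(1+\delta)/\delta$ gives $\mathrm P^\circ(E)\le(1+\delta)\mathrm P(E)^{1/(1+\delta)}$ for large $g$. ∎

## Appendix B: Proof of Theorem 1

**Step 1: the matrix game.** The set $\mathcal S(\mathcal E)$ is compact and convex. Under (6),
$$\Psi=\tfrac12\mathrm E_0|T\nu+Xe|^2-\log\det T-Nm/2. \tag{15}$$
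So $\Psi$ is continuous, affine in $(\Sigma_e,\Lambda)$ and convex in $(T,M)$. For such a function on convex sets, one of them compact, the maximum and infimum may be exchanged [22]. At $(\Sigma_e,\Lambda)=(0,0)$, the function equals
$$\psi(T)=\tfrac12\|T\|_F^2-\log\det T-Nm/2\ \ge\ \tfrac12\|T-I\|_F^2, \tag{16}$$
where we used $\log x\le x-1$. The sublevel sets of $\psi$ are compact. Hence $\max_{\mathcal S}\Psi$ attains its minimum, and a saddle point exists.

**Step 2: proof of (a).** Under (7), the vector $Tr-MF_Ne=M\xi+(I-MM^T)^{1/2}\xi'$ is white and independent of the key. Each $e_k$ depends only on the key and on $r_1,\dots,r_{k-1}$. The chain rule for densities therefore gives, for any policy,
$$\log\frac{d\mathrm P_0}{d\mathrm P_1}=\tfrac12|Tr-MF_Ne|^2-\tfrac12|r-G_Ne|^2-\log\det T . \tag{17}$$
Its $\mathrm P_0$-mean is (15), with $\Sigma_e=\mathrm E_0[ee^T]$ and $\Lambda=\mathrm E_0[e\nu^T]$. Causality makes $\Lambda$ strictly block lower triangular, and a Schur complement gives $\Sigma_e\ge\Lambda\Lambda^T$. So this pair lies in $\mathcal S(\mathcal E)$. This proves (a), and also $\mathrm E_0\ell=V_N(\mathcal E)$.

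**Step 3: linear attacks.** Now fix the optimal policy (6). Solving for $e$ gives $e=\Lambda'r+\Omega\varepsilon$, with $\Lambda'$ strictly block lower triangular. Define
$$\tilde o=o-F_N\Lambda'r=F_N\Omega\varepsilon+\xi .$$
The process $\tilde o$ does not depend on the attack. By induction on $k$, causal attacks are exactly the randomized causal functions of $\tilde o$.

Call an attack *linear* if $r=\Theta\tilde o+\omega$, where $\Theta$ is block lower triangular and $\omega$ is an independent centred Gaussian vector. The attack $r^*$ given by $(T^*,M^*)$ is linear, and $(\varepsilon,r^*)$ has a nonsingular covariance.

Every linear attack with nonsingular $\operatorname{cov}(\varepsilon,r)$ has the law of an attack (7). To see this, write it as $r=\Theta'o+\omega'$, where $\Theta'=(I+\Theta F_N\Lambda')^{-1}\Theta$. Then $r-\Theta'F_Ne=\Theta'\xi+\omega'$ is independent of $\varepsilon$ and has a nonsingular covariance. Let $T$ be the lower triangular matrix with positive diagonal that whitens it, and put $M=T\Theta'$. Then $M$ is block lower triangular, $MM^T\le I$, and $Tr-MF_Ne$ is white, as required.

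Consequently $r^*$ minimizes $D(\mathrm P_0\|\mathrm P_1)$ among these attacks. Consider linear attacks $r_u$, $u\ge0$, with $r_0=r^*$ and $\operatorname{cov}(\varepsilon,r_u)$ differentiable in $u$. Let $p_u$ be the density of $(\varepsilon,r_u)$. By (17), $e^\ell p_0$ is the no-attack density. Differentiating the Gaussian integrals at $u=0$ gives
$$\frac d{du}\int e^\ell p_u=\mathrm E_0\Big[\frac d{du}\log p_u\Big]=-\frac d{du}D(\mathrm P_0\|p_u)\le0 . \tag{18}$$

**Step 4: two consequences of (18).** Regard $\ell$ as a function of $(\varepsilon,r)$. It is a quadratic form plus a constant. Let $J$ be its Hessian in $r$, and let $\phi=\nabla_r\ell(\varepsilon,r^*)$.

Tilt the law of $(\varepsilon,\xi,\xi')$ by $e^{\ell(\varepsilon,r^*)}$, which has mean one. The tilted law $\tilde{\mathrm P}$ is centred Gaussian. For any perturbation $q$,
$$\mathrm Ee^{\ell(\varepsilon,r^*+q)}=\tilde{\mathrm E}\exp\big(\phi^Tq+\tfrac12q^TJq\big). \tag{19}$$
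Let $\mathcal F_k=\sigma(\xi',\tilde o_1,\dots,\tilde o_k)$ for $k\le N$, and $\mathcal F_{N+1}=\sigma(\varepsilon,\xi,\xi')$.

First take $q_k=u\,\tilde{\mathrm E}[\phi_k\mid\mathcal F_k]$. This gives a linear attack. The derivative of (19) at $u=0$ is $\sum_k\tilde{\mathrm E}\big|\tilde{\mathrm E}[\phi_k\mid\mathcal F_k]\big|^2$. By (18),
$$\tilde{\mathrm E}[\phi_k\mid\mathcal F_k]=0,\qquad k=1,\dots,N. \tag{20}$$

Next take $q=\sqrt u\,\varsigma f$, where $f$ is a fixed vector and $\varsigma$ is an independent standard normal scalar. The covariance of $(\varepsilon,r^*+q)$ is affine in $u$. With $\Sigma_\phi=\tilde{\mathrm E}[\phi\phi^T]$, the derivative of (19) at zero is $\frac12f^T(\Sigma_\phi+J)f$. By (18),
$$J\le-\Sigma_\phi . \tag{21}$$

**Step 5: arbitrary attacks.** Let $r$ be any causal attack, and condition on its private randomness. Then $q=r-r^*$ is adapted to $(\mathcal F_k)$. Put
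$$\phi^{(j)}=\tilde{\mathrm E}[\phi\mid\mathcal F_{j+1}]-\tilde{\mathrm E}[\phi\mid\mathcal F_j],\qquad j=1,\dots,N .$$
Under $\tilde{\mathrm P}$, the vector $\phi^{(j)}$ is centred Gaussian and independent of $\mathcal F_j$. Denote its covariance by $\Sigma^{(j)}$.

By (20), $\phi=\sum_j\phi^{(j)}$, and the $k$-th block of $\phi^{(j)}$ vanishes for $k>j$. Thus $q^T\phi^{(j)}$ and $q^T\Sigma^{(j)}q$ involve only $q_1,\dots,q_j$, which are $\mathcal F_j$-measurable. Moreover, $\Sigma_\phi=\sum_j\Sigma^{(j)}$. By (19), (21) and successive conditioning,
$$\mathrm E_1e^\ell\le\tilde{\mathrm E}\prod_{j=1}^N\exp\big(q^T\phi^{(j)}-\tfrac12q^T\Sigma^{(j)}q\big)=1 .$$
Finally, Jensen's inequality gives $D(\mathrm P_0\|\mathrm P_1)\ge\mathrm E_0\ell-\log\mathrm E_1e^\ell\ge V_N(\mathcal E)$. ∎

## Appendix C: Proof of Lemma 2

Truncating the filters in (5) gives $\mu_N\le\mu$. For the reverse direction, let $|\zeta|=1$, and let $O$ be the isometry with blocks $N^{-1/2}\zeta^{-k}I$, $k=0,\dots,N-1$, of the appropriate size. Impulse responses decay exponentially, so
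$$G_NO=OG(\zeta)+O(N^{-1/2}),\qquad F_NO=OF(\zeta)+O(N^{-1/2})$$
in norm, uniformly in $\zeta$. For a block lower triangular contraction $M$, the function $\bar M(\zeta)=O^*MO$ is a real matrix polynomial with $\|\bar M\|_\infty\le1$. Compressing $G_N-MF_N$ by $O$ shows that $\|G-\bar MF\|_\infty\le\|G_N-MF_N\|+o(1)$, uniformly in $M$. Hence $\mu_N\to\mu$.

For the upper bound in (10), take $T=I$ and note that $\operatorname{tr}(X\Lambda)=0$. For the lower bound, fix $(T,M)$ and put $x=\|T-I\|_F$. Take $\Lambda=0$, and place all the energy along a leading right singular vector of $X$. By (16),
$$\max_{\mathcal S}\Psi\ge\tfrac12x^2+\tfrac{\mathcal E}2\big(\mu_N-x\|G\|_\infty\big)_+^2 .$$
Minimizing over $x$ gives the lower bound.

Next, use two optimal policies (6) independently on consecutive blocks. The contributions of the two blocks to $T\nu+Xe$ are independent and centred. Discarding the off-diagonal blocks of $T$ and $X$ therefore cannot increase (15). The diagonal blocks of $(T,M)$ are feasible for the smaller games. It follows that
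$$V_{N+N'}(\mathcal E+\mathcal E')\ge V_N(\mathcal E)+V_{N'}(\mathcal E').$$
Fekete's lemma gives the limit.

Each $V_N$ is concave and nondecreasing, because $\inf_{T,M}\Psi$ is concave and the constraints are jointly convex in $(\Sigma_e,\Lambda,\mathcal E)$. The same properties pass to $\mathcal C$. The last claims follow from (10), on letting first $\Delta\to0$ and then $N\to\infty$. ∎

## Appendix D: Proof of Lemma 3

We let the recursion continue after an alarm. Always $Z\ge-b$.

**False alarms.** Under $\mathrm P_0$, the scores $Y_j$ are iid, and each is independent of the history before its round. Let $Z_j$ be the value after round $j$, with $Z_0=-b$. Round $j$ starts from a value at most $\max(Z_{j-1},c)$, so
$$\mathrm E_0e^{sZ_j}\le\theta\big(\mathrm E_0e^{sZ_{j-1}}+e^{sc}\big).$$
By induction, $\mathrm E_0e^{sZ_j}\le e^{sc}/(1-\theta)$. Hence $\mathrm P_0(Z_j\ge h_j)\le\alpha/(4j^2)$. Since $\mathrm E_0e^{|\nu_k|^2/4}=2^{m/2}$, we also have $\mathrm P_0(|\nu_k|^2\ge\chi_k)\le\alpha/(4k^2)$. These probabilities sum to less than $\alpha$.

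**Cost.** Let $j_n$ be the number of rounds started by time $n$. At the end of the last of them,
$$-b\le Z\le-b+cn+\sum_{j\le j_n}(\kappa-Y_j).$$
Wald's identity gives $(\bar Y-\kappa)\mathrm E_0j_n\le cn$. Also, at most $1+(n\wedge\tau)/N_g$ rounds start by time $n\wedge\tau$. Each round has conditional expected energy at most $\mathcal E$. This proves (11).

**Validity under attack.** Consider a round whose first step is $t'+1\ge\Gamma$. Condition on $\mathcal M_{t'}$, the earlier keys and the attacker's private randomness. This fixes the data through the end of the guard interval and the effects of all earlier watermarks.

During the remaining $N$ steps, the attacker observes $F_Ne+\xi$ plus known terms. By Lemma 1(a), we may write $\xi=(1-\delta)\xi''+\omega$, where $\xi''$ is white and $\omega$ is independent of it. Both are independent of the fresh key. Treating $\omega$ as private randomness, we obtain a causal attack in the block game for $F/(1-\delta)$. By Theorem 1(b), the conditional mean of $e^Y$ is at most one.

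**Delay.** Call time 0 and the ends of idle steps and rounds *epochs*. Let $t_0<t+N_g$ be the first epoch at or after $t$. Let $i$ and $j$ count the idle steps and rounds after $t_0$. By the previous paragraph,
$$\exp(-Z+ci+\kappa j) \tag{22}$$
is a supermartingale along the epochs. Its initial value is at most $e^b$.

For $n\ge2N_g$, stop (22) at the first epoch after $t+n-N_g$. This epoch is at most $t+n$, and there $ci+\kappa j\ge a(n-2N_g)$. On $\{\tau>t+n\}$ we also have $Z\le h_{t+n}$. Markov's inequality gives the first bound in (12). For $n<2N_g$ that bound is trivial.

The process $e^{-Z}$ is also a nonnegative supermartingale. At each idle step it decreases by at least $1-e^{-c}$, because $Z\le0$ before the step. The expected total number of idle steps after $t_0$ is therefore at most
$$e^b/(1-e^{-c})\le e^b(1+1/c).$$

Finally, stop (22) after $j$ rounds. The probability of no alarm by then is at most $\exp(b+h_{t+j}-\kappa j)$. We sum the minimum of this bound and one over $j$. For $c\le1$, the expected number of rounds until the alarm is $O(1+\log(\Gamma/\alpha))$. Adding the idle steps, the rounds and $t_0-t$ proves the second bound. ∎

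## Appendix E: Proof of Theorem 2

**Upper bound.** Fix $\epsilon\in(0,1)$, and put $b=\epsilon$. Replacing $F$ by $F/(1-\delta)$ changes $\mu_N$ by at most $\delta\|F\|_\infty/(1-\delta)$. Choose $\delta$ and $N$ so that the modified $\mu_N$ is at least $(1-\epsilon)\mu$.

Let $V=\mathrm E_0\ell$, which is $O(\mathcal E)$ by (10). The score is a log-likelihood ratio between two centred Gaussian laws of fixed dimension. Under $\mathrm P_0$ it can therefore be written as
$$\ell=\tfrac12\sum_i\big[(\lambda_i-1)\varsigma_i^2-\log\lambda_i\big],\qquad V=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i),$$
with independent standard normal $\varsigma_i$. As $\mathcal E\to0$, this forces $\lambda_i-1=O(\sqrt V)$. Hence
$$\mathrm E_0(\ell-b)^+\le\mathrm E_0\ell^4/b^3=O(\mathcal E^2).$$
By (10), we can fix $\mathcal E>0$ so that $\bar Y\ge(1-\epsilon)^3\mu^2\mathcal E/2$. Take
$$\kappa=\epsilon\bar Y,\qquad c=\Delta(\bar Y-\kappa)/\mathcal E\ge(1-\epsilon)^4\mu^2\Delta/2 .$$
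Lemma 3 gives $FAR\le\alpha$ and $\Delta LQG\le\rho\Delta\,\mathrm E\Gamma=\Delta$. Since $\mathrm E\log\Gamma\le\log(1/\rho)$, for small $\Delta$ it also gives
$$ADD\le\frac1{1-\alpha}\Big[\frac{2e^\epsilon}{(1-\epsilon)^4\mu^2\Delta}+c_1\Big(1+\log\frac1{\alpha\rho}\Big)\Big].$$
Apply (13), and then let $\epsilon\to0$.

**Lower bound.** We use the following consequence of data processing. If $\mathrm P(E)=p>0$ and $H_b$ is the binary entropy, then
$$\mathrm P'(E)\ge\exp\big\{-\big(D(\mathrm P\|\mathrm P')+H_b(p)\big)/p\big\}. \tag{23}$$

Fix $\delta\in(0,1)$. Choose a polynomial $M$ with $\|M\|_\infty\le1$ and $\|G-MF\|_\infty\le\mu+\delta$. Take $g\ge\deg M$ large enough for Lemma 1.

The attacker starts at $\Gamma=t+1$ and sends private white noise as $r$ for $g$ steps. It then applies the semi-infinite Toeplitz matrix $\mathbf M$ of $M$ to $(o_k)_{k>t+g}$. To the result it adds private Gaussian noise of covariance $I-\mathbf M\mathbf M^T$.

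Under the law $\mathrm P^\circ$ of Lemma 1, this gives $r_k=\hat r_k+\text{white noise}$. Here $\hat r_k=(MFe)_k$ for $k>t+2g$. During the first $2g$ steps, $\hat r_k$ is the output of $M'F$, where $M'$ is zero or a partial sum of $M$. The divergence of $\mathrm P_0$ from $\mathrm P^\circ$ through time $t+n$ is
$$\tfrac12\,\mathrm E_0\sum_{k=t+1}^{t+n}|(Ge)_k-\hat r_k|^2 . \tag{24}$$

Put $\beta=1-\rho$. The budget states that $\sum_k\rho\beta^{k-1}\mathrm E_0|e_k|^2\le\Delta$. For a stable causal filter $X$, the maximum principle gives $\|X(\sqrt\beta\,\cdot)\|_\infty\le\|X\|_\infty$. Therefore, on averaging over an independent geometric $\Gamma$,
$$\mathrm E_0|(Xe)_{\Gamma+j}|^2\le\beta^{-j}\|X\|_\infty^2\Delta,\qquad j\ge0 .$$
The average of (24) is thus at most $\beta^{-n}\Delta\,[n(\mu+\delta)^2/2+c_g]$, where $c_g$ depends only on $g$, $G$, $F$ and $M$.

Let $E_n=\{\tau\ge\Gamma+n\}$. Shifting the geometric sum gives $\mathrm P_0(E_n^c)\le\beta^{-n}\alpha$. For fixed $x>0$, take $n=\lceil x/\Delta\rceil$. By (13), $\beta^{-n}\to1$ and $\mathrm P_0(E_n)\to1$. Then (23) yields
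$$\liminf\mathrm P^\circ(E_n)\ge e^{-x(\mu+\delta)^2/2}.$$

Apply Lemma 1(b) for each value of $\Gamma$, and average using Jensen's inequality. Since $ADD\ge\sum_{n\ge1}\mathrm P_1(E_n)$, Fatou's lemma gives
$$\liminf\Delta\cdot ADD\ge\int_0^\infty\Big(\frac{e^{-x(\mu+\delta)^2/2}}{1+\delta}\Big)^{1+\delta}dx=\frac{2}{(1+\delta)^{2+\delta}(\mu+\delta)^2}.$$
Now let $\delta\to0$.

**Data-independent watermarks.** Let the sequence $e$ continue after the alarm. Its law is then the same under $\mathrm P_0$ and $\mathrm P^\circ$. So the opposite divergence also equals (24), and its average stays bounded for fixed $x$. Since $\mathrm P_0(E_n^c)\to0$, inequality (23) with the laws exchanged forces $\mathrm P^\circ(E_n^c)\to0$. Hence $\liminf\Delta\cdot ADD\ge x(1+\delta)^{-1-\delta}$ for every $x>0$. ∎

## Appendix F: Proof of Theorem 3

**(a)** Let $V_N^\delta$ be the value of (8) for $F/(1-\delta)$. Given $(T,M)$ in that game, use $((1-\delta)T,M)$ in the original game. This multiplies $T\nu+Xe$ by $1-\delta$. By (15),
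$$V_N^\delta(\mathcal E)\ge V_N(\mathcal E)+Nm\log(1-\delta).$$
Take $\mathcal E=N\Delta$. Choose $\delta$ small, then $N$ large, and then $b$ large, so that $\bar Y>aN_g$. Set $\kappa=aN_g$ and $c=a$. The second bound in (11) gives admissibility. The first bound in (12) gives the claim.

**(b)** Fix $\delta\in(0,1)$, and take $g$ from Lemma 1. Let $t$ be so large that $\mathrm P_0(\tau=\infty\mid\tau>t)\ge1-\delta$. A bar denotes conditioning on $\{\tau>t\}$. Since $\mathrm E_0[n\wedge\tau]/n\to\mathrm P_0(\tau=\infty)\le\mathrm P_0(\tau>t)$, admissibility gives
$$\bar{\mathrm E}_0\sum_{k\le t+g+N}|e_k|^2\le N(\Delta+\delta)\qquad\text{for all large }N .$$

Let $e^-=(e_1,\dots,e_{t+g})$. Choose a quantizer $\hat e=\hat e(e^-)$ with finitely many values and $\bar{\mathrm E}_0|e^--\hat e|^2\le\delta^2$. It does not depend on $N$. Suppose for the moment that the attacker is told $\hat e$ at time $t+g$.

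Consider the window $(t+g,\,t+g+N]$. Let $G^-$ and $F^-$ map $e^-$ to its contributions to $Ge$ and $Fe$ in this window. Their norms are at most $\|G\|_\infty$ and $\|F\|_\infty$. Let $(T,M)$ be optimal in (8) for $\mathcal E=N(\Delta+\delta)$.

The attacker sends private white noise as $r$ for the first $g$ steps. In the window it sends
$$r=G^-\hat e+T^{-1}\big(M(o-F^-\hat e)+(I-MM^T)^{1/2}\xi'\big).$$
As in (17), the divergence $D_N$ of $\bar{\mathrm P}_0$ from $\bar{\mathrm P}^\circ$ through the end of the window is
$$D_N=\tfrac12\bar{\mathrm E}_0\big|T\nu+Xe+(TG^--MF^-)(e^--\hat e)\big|^2-\log\det T-\tfrac{Nm}2+O(1).$$
Here $\nu$ and $e$ refer to the window. The $O(1)$ term comes from the first $g$ steps and does not depend on $N$.

By (16) and (10), $\|T-I\|_F^2\le2V_N(\mathcal E)=O(N)$. Hence $\|T\|=O(\sqrt N)$ and $\log\det T\le\operatorname{tr}(T-I)=O(N)$. By (15) and the saddle property, $T\nu+Xe$ has $L^2$ norm $O(\sqrt N)$. The quantization term has $L^2$ norm $O(\delta\sqrt N)$. The implied constants depend only on $G$, $F$, $m$ and $\Delta$. Thus
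$$D_N\le N\big(\mathcal C(\Delta+\delta)+c_4\delta\big)+O(1),$$
with $c_4$ independent of $\delta$ and $t$. By (23),
$$\bar{\mathrm P}^\circ(\tau>t+g+N)\ge\exp\{-(D_N+\log2)/(1-\delta)\}.$$

The actual attacker guesses $\hat e$ uniformly among its possible values. It also draws $N$ with probability proportional to $N^{-2}$, and it sends $r=0$ after the window. These choices reduce the last probability by at most a constant multiple of $N^{2}$. Lemma 1(b) now gives, for this single attack,
$$\limsup_{n\to\infty}-\frac1n\log\mathrm P_1(\tau>t+n)\le\frac{1+\delta}{1-\delta}\big(\mathcal C(\Delta+\delta)+c_4\delta\big).$$
The concave function $\mathcal C$ is continuous at $\Delta>0$. So the right side is below $a$ for small $\delta$. ∎

## Appendix G: Proof of Theorem 4

**(a)** Choose $a\in(\eta\log\lambda,\mathcal C(\Delta))$, and use the defence of Theorem 3(a). Let $\Gamma=t+1\le k$. On $\{\tau\ge k\}$ we have $|\nu_j|^2\le\chi_k$ for $1\le j<k$. By (6), each $|e_j|$ with $j\le k$ is at most a constant times $\sqrt{\chi_k}$ plus the largest norm of the first $k$ keys.

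The estimate obeys the stable recursion
$$\hat x_{j|j}=(A+BL)\hat x_{j-1|j-1}+BH^{-1/2}e_j+K\Sigma_0^{1/2}\nu_j .$$
So, on this event, all $L^p$ norms of $\hat x_{j|j}$ and $u_j$, $j<k$, are bounded by polynomials in $k$, uniformly over attacks. The error $x_t-\hat x_{t|t}$ has a fixed Gaussian law. Iterating the plant from time $t$ gives
$$\|x_k\mathbf 1_{\tau\ge k}\|_{L^p}\le\operatorname{poly}(k)\,\lambda^{k-t}.$$
Choose $\delta\in(0,1)$ with $(1-\delta)a>\eta\log\lambda$. Hölder's inequality and Theorem 3(a) give
$$\mathrm E_1\big[|x_k|^\eta\mathbf 1_{\tau\ge k}\big]\le\operatorname{poly}(k)\,e^{-[(1-\delta)a-\eta\log\lambda](k-t)} .$$
The sum over $k$ is bounded by a polynomial in $t$. Its geometric average is finite.

**(b)** Choose $a\in(\mathcal C(\Delta),\eta\log\lambda)$, and use the attack of Appendix F. Survival alone is not enough, because a forgery that tracks the plant might also stabilize it. We exhibit an unstable noise component that neither player sees. The construction is related to the undetectable injections of [23].

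There are real vectors $f,f_a$ and a constant $c_5>0$ such that
$$\Pi f=K_af_a,\qquad |A^nf|\ge c_5\lambda^n\quad(n\ge0). \tag{25}$$
Suppose first that an eigenvalue of modulus $\lambda$ belongs to the restriction of $A$ to $\ker\Pi$. Take $f_a=0$, and take $f\in\ker\Pi$ not annihilated by a corresponding left eigenvector of that restriction.

Otherwise, $\bar A$ has such an eigenvalue, with left eigenvector $l^*$. We have $l^*K_a\ne0$, since otherwise $\Phi_a$ would have the same unstable eigenvalue. Choose $f_a$ with $l^*K_af_a\ne0$, and $f$ with $\Pi f=K_af_a$. Then $|l^*\Pi A^nf|=\lambda^n|l^*K_af_a|$, which proves (25).

The Gaussian vector $(w_{t+1},v^a_{t+1})$ is nonsingular. Write it as $\varsigma(f,f_a)$ plus an independent remainder, where $\varsigma$ is a nondegenerate centred Gaussian scalar. By (3) and (25), $\varsigma$ does not affect $\gamma^a_j$ for $j>t+1$. As $g>d$, it does not affect $\xi^+$.

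Under our attack, the received data depend on the noises only through $\mathcal N_t$ and $\xi^+$. Hence the inputs and $\tau$ are independent of $\varsigma$. For $k\ge t+2$,
$$x_k=x_k^0+\varsigma A^{k-t-2}f,$$
where $(x_k^0,\tau)$ is independent of $\varsigma$. The law of $\varsigma$ is symmetric, and $\max(|x+y|,|x-y|)\ge|y|$. Therefore
$$\mathrm E_1\big[|x_k|^\eta\mathbf 1_{\tau\ge k}\big]\ge\tfrac12\,\mathrm E|\varsigma|^\eta\,c_5^\eta\,\lambda^{\eta(k-t-2)}\,\mathrm P_1(\tau\ge k).$$
By Theorem 3(b), the right side tends to infinity. The event $\Gamma=t+1$ has positive probability, so the expected damage is infinite. ∎
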